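\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Hol}{\mathcal{C}}
\newcommand{\Br}{\mathcal{D}}

\title{Nonincreasing gradient-driven stepsizes do not adapt \\ to intrinsic H\"older-smoothness}
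\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Accumulating gradient differences is known to repair AdaGrad on composite problems. We determine how far this repair goes. Consider a convex composite problem with bounded domain whose smooth term has a $\nu$-H\"older gradient and agrees on the domain with a convex function having a $\mu$-H\"older gradient, where $0<\nu\le\mu\le1$. Stepsizes that use the iterates attain the rate $n^{-(1+\mu)/2}$. We prove that the worst-case exponent for the averaged iterate of scalar AdaGrad-Diff is exactly $(1+\tau)/2$, where
\[
\tau=\min\Big\{5\nu,\ \frac{\nu(1+\mu)}{1-\mu+2\nu}\Big\}.
\]
When $\tau<1$, the worst-case lower bound extends to every deterministic rule that computes nonincreasing stepsizes from the gradient vectors of the smooth term, has a bounded first step, and adapts to H\"older-smoothness in the usual sense. For small $\nu$, these rules are almost as slow as $n^{-1/2}$, even when the objective is a quadratic on a square in $\R^3$.
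\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi2011} and its descendants choose their stepsizes by accumulating quantities observed during the run. One reason for their interest is that they can exploit smoothness without being told about it, in the spirit of the universal methods of \citet{nesterov2015}. For instance, on unconstrained convex problems with a $\nu$-H\"older gradient, scalar AdaGrad stepsizes yield the rate $\mathcal O(n^{-(1+\nu)/2})$ in dual averaging form \citep{orabona2023}.

\medskip\noindent
The situation is more delicate for the convex composite problem
\begin{equation*}
\min_{x\in\R^d}F(x):=f(x)+\varphi(x)
\end{equation*}
and the proximal gradient iteration
\begin{equation}\label{eq:update}
x_{n+1}=\prox_{\gamma_n\varphi}(x_n-\gamma_ng_n),\qquad g_n:=\nabla f(x_n).
\end{equation}
\citet{bojovic2026a} observed that moving an affine function from $f$ to $\varphi$ does not affect the step \eqref{eq:update}, but does affect the accumulator. In this way they slowed AdaGrad down to almost $n^{-1/2}$. They recommend two remedies. One accumulates the gradient mappings $(x_k-x_{k+1})/\gamma_k$. The other is AdaGrad-Diff, whose scalar form, with parameters $\eta,\varepsilon>0$, is
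\begin{equation}\label{eq:diff}
\gamma_n=\frac{\eta}{w_n},\qquad
w_n=\varepsilon+\Big(\sum_{k=0}^n\norm{g_k-g_{k-1}}^2\Big)^{1/2},\qquad g_{-1}=0.
\end{equation}
On bounded domains both restore the exponent $(1+\nu)/2$.

\medskip\noindent
There is a second change of $f$ that the step \eqref{eq:update} does not notice: we may alter $f$ outside $\dom\varphi$. In the presence of equality constraints, this changes the normal component of the gradient, and the change need not be constant. Taking differences does not remove it. On the other hand, convexity limits how fast a normal component can vary, so it is not obvious how much harm it can do. To measure the harm, we distinguish the \emph{ambient} exponent $\nu$, which belongs to $f$, from the \emph{intrinsic} exponent $\mu$, which belongs to the restriction of $f$ to $\dom\varphi$.

\begin{definition}[Problem class]
Let $0<\nu\le\mu\le1$ and $L,D>0$. Write $\Hol^{1,\nu}_L$ for the set of convex differentiable functions on $\R^d$ whose gradient is $\nu$-H\"older with constant $L$. The class $\Pb_{\nu,\mu}(L,D)$ consists of the triples $(f,\varphi,x_0)$, in any dimension, such that
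\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\varphi$ is proper, convex and lower semicontinuous, and $\dom\varphi$ contains $x_0$ and has diameter at most $D$;
\item $f\in\Hol^{1,\nu}_L$, and $\norm{\nabla f}\le L$ on $\dom\varphi$;
\item there is $\tilde f\in\Hol^{1,\mu}_L$ with $\tilde f=f$ on $\dom\varphi$.
\end{enumerate}
We abbreviate $\Pb_{\nu,\mu}:=\Pb_{\nu,\mu}(1,3)$. The case $\mu=\nu$ is the usual H\"older-smooth class.
\end{definition}

\noindent
\textbf{Contributions. }Our results are governed by the exponent
\begin{equation}\label{eq:tau}
\tau:=\min\{\tau_1,\tau_2\},\qquad \tau_1:=5\nu,\qquad \tau_2:=\frac{\nu(1+\mu)}{1-\mu+2\nu}
=\mu-\frac{(1-\mu)(\mu-\nu)}{1-\mu+2\nu}.
\end{equation}
It satisfies $\nu\le\tau\le\mu$. We have $\tau<\mu$ precisely when $\nu<\mu<1$, or when $\mu=1$ and $\nu<1/5$.
\begin{itemize}[leftmargin=3ex,itemsep=2pt]
\item For every $\eta,\varepsilon>0$ and $\alpha>(1+\tau)/2$, there is a single problem in $\Pb_{\nu,\mu}$ on which the error of AdaGrad-Diff is at least $\kappa n^{-\alpha}$ for all $n\ge1$ (Corollary~\ref{cor:fixed}). Its dimension depends on $\nu$.
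\item Accumulating another function of the gradients does not help. Let $\tau<1$, and consider any deterministic rule that computes nonincreasing scalar stepsizes from the vectors $g_0,\dots,g_n$ and has a bounded first step. If it attains the usual rate uniformly on $\Pb_{\tau,\tau}$, its worst-case error on $\Pb_{\nu,\mu}$ is at least $\kappa n^{-(1+\tau)/2}$ (Theorem~\ref{thm:general}). Here the hard problem is three-dimensional and depends on $n$.
\item These bounds are sharp. The averaged iterate of AdaGrad-Diff has error $\mathcal O(n^{-(1+\tau)/2})$ on $\Pb_{\nu,\mu}(L,D)$, with an additional logarithmic factor at the single point $(\nu,\mu)=(1/5,1)$ (Theorem~\ref{thm:upper}).
\end{itemize}
Gradient-mapping accumulation has exponent $(1+\mu)/2$ on the same class. The two remedies are therefore separated by a polynomial factor, which approaches $\sqrt n$ when $\mu=1$ and $\nu\to0$.

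\medskip\noindent
\textbf{Related works. }The closest work is \citet{bojovic2026a}. From it we take the idea of feeding the accumulator a term that the proximal step cancels, as well as the flat function $|s|^p$ and the estimate of its trajectories. The $\mathcal O(n^{-(1+\nu)/2})$ guarantee for gradient differences is due to \citet{rodomanov2024b}, and \citet{bojovic2026b} prove the growth bound $w_n=\mathcal O(n^{(1-\nu)/2})$. Our lower bounds are consistent with these results, and Theorem~\ref{thm:upper} improves both on $\Pb_{\nu,\mu}$ when $\mu>\nu$. Gradient mappings are accumulated by \citet{ene2021} and \citet{wang2026}. \citet{rodomanov2024a} combine gradient and iterate differences. They note that, along a given sequence, their stepsizes are at least as large as those built from gradient differences alone. We are not aware of an earlier separation in convergence rate between these families.

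\medskip\noindent
\textbf{Notation. }We set $F_\star=\min F$ and denote by $\prox_{\gamma\varphi}(x)$ the minimizer of $\varphi+\norm{\cdot-x}^2/(2\gamma)$. The indicator function of a set $Z$ is $\iota_Z$, and $\Br_u(x,x')=u(x)-u(x')-\ip{\nabla u(x')}{x-x'}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on iteration indices or on the points being compared. Throughout,
\[
q:=1+\frac1\nu,\qquad \theta:=\frac2q\in\left]0,1\right],\qquad m:=\frac{1+\mu}{1-\mu}\quad(\text{if }\mu<1).
\]
Direct computation gives
\begin{equation}\label{eq:identities}
\frac{1-3\theta}{2-\theta}=\frac{1-\tau_1}{2},\qquad
\frac{1}{2+m\theta}=\frac{1-\tau_2}{2},\qquad
\frac{\tau_2}{1-\tau_2}=\frac{\nu m}{1+\nu}.
\end{equation}

\section{A pathological example for gradient differences}\label{sec:example}

We begin by recording that the proximal step cannot distinguish $f$ from $\tilde f$.

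\begin{lemma}[Invariance]\label{lem:invariance}
Let $(f,\varphi,x_0)\in\Pb_{\nu,\mu}(L,D)$, let $x,x'\in\dom\varphi$ and let $\gamma>0$. Then $\prox_{\gamma\varphi}(x-\gamma\nabla f(x))$ and $\ip{\nabla f(x')-\nabla f(x)}{x'-x}$ are unchanged when $f$ is replaced by $\tilde f$.
\end{lemma}

\begin{proof}
The two functions agree on the segment $[x,x']$, so their directional derivatives along it agree at both endpoints. This gives the second claim. The first follows because the proximal point minimizes $\ip{\nabla f(x)}{x'-x}+\varphi(x')+\norm{x'-x}^2/(2\gamma)$ over $x'\in\dom\varphi$.
\end{proof}

The limit that convexity places on the gradient is the standard inequality
\begin{equation}\label{eq:coco}
(\forall\,u\in\Hol^{1,\nu}_L)(\forall\,x,x'\in\R^d)\qquad
\norm{\nabla u(x)-\nabla u(x')}^q\le qL^{1/\nu}\,\Br_u(x,x'),
\end{equation}
which is \citet[Corollary~1]{orabona2023} applied to $u-\ip{\nabla u(x')}{\cdot}$. We will construct a function whose normal derivatives vary as much as \eqref{eq:coco} allows. We need two published results.

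\begin{fact}[{\citealp[Theorem~4.11]{azagra2018}}]\label{fact:extension}
Let $E\subset\R^d$, $u\colon E\to\R$, $G\colon E\to\R^d$ and $M>0$ satisfy
\[
(\forall\,x,x'\in E)\qquad \norm{G(x)-G(x')}^q\le M\big(u(x)-u(x')-\ip{G(x')}{x-x'}\big).
\]
Then there is $f\in\Hol^{1,\nu}_L$ with $f=u$ and $\nabla f=G$ on $E$, where $L=c_\nu M^\nu$ and $c_\nu$ depends only on $\nu$.
\end{fact}

\begin{fact}[\citealp{assouad1983}]\label{fact:assouad}
For every $\theta\in\left]0,1\right]$ there are $N\in\N$ and $\Phi\colon\R^2\to\R^N$ such that
$\norm{v-v'}^\theta\lesssim\norm{\Phi(v)-\Phi(v')}\lesssim\norm{v-v'}^\theta$ for all $v,v'\in\R^2$.
\end{fact}

\noindent
For $r>1$, define
\[
\psi_r(s):=\begin{cases}|s|^r/r,&|s|\le1,\\ |s|-1+1/r,&|s|>1,\end{cases}
\qquad\qquad V_r(s):=\sign(s)|s|^{r/2}.
\]
Fix $p>4$. Write $x=(s,t,y)\in\R\times\R\times\R^N$ and set
\begin{equation}\label{eq:example}
Z:=[-1,1]^2\times\{0\},\qquad \varphi:=\iota_Z,\qquad \tilde f(x):=\psi_p(s)+\psi_{1+\mu}(t),
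\end{equation}
together with $V(x):=(V_p(s),V_{1+\mu}(t))$.

\begin{proposition}[A rough convex extension]\label{prop:example}
There are a function $f$ and a constant $L$ such that $f=\tilde f$ on $Z$, $(f,\varphi,x_0)\in\Pb_{\nu,\mu}(L,3)$ for every $x_0\in Z$, and
\begin{equation}\label{eq:saturate}
(\forall\,x,x'\in Z)\qquad \norm{\nabla f(x)-\nabla f(x')}^2\gtrsim\norm{V(x)-V(x')}^{2\theta}.
\end{equation}
\end{proposition}

\begin{proof}
The function $\tilde f$ is convex. Its gradient is bounded and $\mu$-H\"older, hence also $\nu$-H\"older, so \eqref{eq:coco} applies to it.

For $r>1$, consider the quotient $\Br_{|\cdot|^r/r}(s,s')/|V_r(s)-V_r(s')|^2$. It is homogeneous of degree zero, and it is continuous and positive off the diagonal. By Taylor's formula, it tends to $2(r-1)/r^2$ at every nonzero point of the diagonal. Compactness of the unit circle shows that it has a positive lower bound. Therefore $\norm{V(x)-V(x')}^2\lesssim\Br_{\tilde f}(x,x')$ on $Z$.

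Define $G(x):=\nabla\tilde f(x)+(0,0,\Phi(V(x)))$ for $x\in Z$. Since $\theta q=2$, for $x,x'\in Z$ we get
\[
\norm{G(x)-G(x')}^q\lesssim\norm{\nabla\tilde f(x)-\nabla\tilde f(x')}^q+\norm{V(x)-V(x')}^2\lesssim\Br_{\tilde f}(x,x').
\]
The added component is orthogonal to $x-x'$, so the last term equals $\tilde f(x)-\tilde f(x')-\ip{G(x')}{x-x'}$. Fact~\ref{fact:extension} now provides $f$, with $\nabla f=G$ bounded on $Z$. The lower estimate in Fact~\ref{fact:assouad} gives \eqref{eq:saturate}.
\end{proof}

\begin{remark}
The two feasible coordinates have different roles. The coordinate $s$ drifts slowly toward zero, and for $\mu<1$ the coordinate $t$ oscillates around zero. By \eqref{eq:saturate}, both motions are magnified before they reach the accumulator. The drift produces $\tau_1$ and the oscillation produces $\tau_2$.
\end{remark}

\section{Analysis of the lower bounds}

We first run AdaGrad-Diff on the problem of Proposition~\ref{prop:example}. By Lemma~\ref{lem:invariance}, $x_n=(s_n,t_n,0)$ with
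\[
s_{n+1}=P\big(s_n-\gamma_n\psi_p'(s_n)\big),\qquad t_{n+1}=P\big(t_n-\gamma_n\psi_{1+\mu}'(t_n)\big),
\]
where $P$ is the projection onto $[-1,1]$. We work under the condition
\begin{equation}\label{eq:small}
0<\eta\le\delta_0\min\{\varepsilon,\varepsilon^q\},
\end{equation}
with $\delta_0\in\left]0,1/2\right]$ depending only on the problem. In particular $\gamma_n\le1/2$. Corollary~\ref{cor:fixed} removes this condition by rescaling.

\begin{lemma}[Persistent oscillation]\label{lem:oscillation}
Let $\mu<1$. There is $\delta_0\in\left]0,1/2\right]$ with the following property. If \eqref{eq:small} holds and $t_0\ne0$ is small enough, depending on $\eta$ and $\varepsilon$, then
\[
(\forall\,n\in\N)\qquad t_nt_{n+1}<0\quad\text{and}\quad |t_n|^{1+\mu}\gtrsim\gamma_n^m.
\]
\end{lemma}

\begin{proof}
Define $\zeta\in\left]0,1\right[$ by $\zeta^2=\max_{0\le z\le1}(z^\mu-z)$, and put
\[
z_n:=|t_n|\gamma_n^{-1/(1-\mu)},\qquad \lambda_n:=(w_{n+1}/w_n)^{1/(1-\mu)}.
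\]
Since $\norm{x_{n+1}-x_n}\le\gamma_nL\le\eta L/\varepsilon$, condition \eqref{eq:small} yields
\[
0\le w_{n+1}-w_n\le\norm{g_{n+1}-g_n}\le L^{1+\nu}(\eta/\varepsilon)^\nu\le L^{1+\nu}\delta_0^\nu\,\varepsilon.
\]
As $w_n\ge\varepsilon$, we can choose $\delta_0$ so that $1\le\lambda_n\le1/\zeta$ for all $n$. Also $\gamma_0\ge\eta/(\varepsilon+L)$, so $0<z_0\le\zeta$ when $t_0\neq0$ is small.

Suppose that $0<z_n\le\zeta$. Then $t_n-\gamma_n\psi'_{1+\mu}(t_n)$ has the sign opposite to $t_n$, and its modulus is $\gamma_n^{1/(1-\mu)}(z_n^\mu-z_n)\le1$. The projection is thus inactive, and $z_{n+1}=\lambda_n(z_n^\mu-z_n)$. With $c:=1-\zeta^{1-\mu}$, this gives $cz_n^\mu\le z_{n+1}\le\zeta$. By induction,
\[
(\forall\,n\in\N)\qquad \min\{z_0,c^{1/(1-\mu)}\}\le z_n\le\zeta,
\]
and both claims follow.
\end{proof}

\begin{theorem}[Lower bound on a fixed problem]\label{thm:fixed}
Let $\alpha>(1+\tau)/2$ and let $p$ be sufficiently large. Run \eqref{eq:update}--\eqref{eq:diff} on the problem of Proposition~\ref{prop:example}, under \eqref{eq:small}, from a point $x_0\in Z$ with $s_0\ne0$. If $\mu<1$, take $\delta_0$ and $t_0$ as in Lemma~\ref{lem:oscillation}; if $\mu=1$, take $\delta_0=1/2$. Then there is $\kappa>0$ such that
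\begin{equation}\label{eq:fixed}
(\forall\,n\ge1)(\forall\,x\in\conv\{x_0,\dots,x_n\})\qquad F(x)-F_\star\ge\kappa n^{-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Let $r_n:=|s_n|$ and $T_n:=1+\sum_{k<n}\gamma_k$. The sign of $s_n$ is constant, and $r_{n+1}=r_n(1-\gamma_nr_n^{p-2})$ with $\gamma_nr_n^{p-2}\le1/2$. As in \citet{bojovic2026a}, the mean value theorem gives
$r_{n+1}^{2-p}-r_n^{2-p}\le(p-2)2^{p-1}\gamma_n$. Hence $r_n\gtrsim T_n^{-1/(p-2)}$. Since $(r_n)$ decreases and $F_\star=0$, every $x\in\conv\{x_0,\dots,x_n\}$ satisfies
\begin{equation}\label{eq:gapT}
F(x)-F_\star\ge r_n^p/p\gtrsim T_n^{-p/(p-2)}.
\end{equation}
We bound $T_n$ in two ways.

\smallskip\noindent
\emph{The drift.} For $k<n$, convexity of $r\mapsto r^{p/2}$ gives
\[
|V_p(s_{k+1})-V_p(s_k)|\ge r_{k+1}^{p/2-1}\,\gamma_kr_k^{p-1}\ge\gamma_nr_n^{(3p-4)/2}.
\]
Set $\chi:=(3p-4)/(p-2)\in\left]3,4\right[$. By \eqref{eq:saturate}, $\eta^2\gamma_n^{-2}=w_n^2\gtrsim n\gamma_n^{2\theta}T_n^{-\chi\theta}$, that is,
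\[
(\forall\,n\ge1)\qquad\gamma_n\lesssim\big(T_n^{\chi\theta}/n\big)^{1/(2+2\theta)}.
\]
Summing these bounds and using $1\le T_k\le T_n$ for $k\le n$, we get $T_n^{2+2\theta}\lesssim T_n^{\chi\theta}n^{1+2\theta}$. Since $\chi\theta<2+2\theta$,
\begin{equation}\label{eq:T1}
T_n\lesssim n^{(1+2\theta)/(2+2\theta-\chi\theta)}.
\end{equation}
As $p\to\infty$, this exponent tends to $(1+2\theta)/(2-\theta)=(1+\tau_1)/2$.

\smallskip\noindent
\emph{The oscillation.} Let $\mu<1$. For $k<n$, Lemma~\ref{lem:oscillation} gives
\[
|V_{1+\mu}(t_{k+1})-V_{1+\mu}(t_k)|^2\ge|t_k|^{1+\mu}\gtrsim\gamma_n^m.
\]
By \eqref{eq:saturate}, $\gamma_n^{-2}\gtrsim n\gamma_n^{m\theta}$. In view of \eqref{eq:identities}, this means $\gamma_n\lesssim n^{-(1-\tau_2)/2}$, and so
\begin{equation}\label{eq:T2}
T_n\lesssim n^{(1+\tau_2)/2}.
\end{equation}
If $\mu=1$, then $\tau_2=1$ and \eqref{eq:T2} is trivial.

To conclude, insert the better of \eqref{eq:T1} and \eqref{eq:T2} into \eqref{eq:gapT}. The resulting decay exponent tends to $(1+\tau)/2$ as $p\to\infty$, so it is below $\alpha$ for large $p$.
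\end{proof}

\begin{corollary}[Every choice of parameters]\label{cor:fixed}
For all $0<\nu\le\mu\le1$, $\eta,\varepsilon>0$ and $\alpha>(1+\tau)/2$, there is a problem in $\Pb_{\nu,\mu}$ on which AdaGrad-Diff satisfies \eqref{eq:fixed} for some $\kappa>0$.
\end{corollary}

\begin{proof}
Since $\varphi$ is an indicator, the run on $cf$ with parameters $(\eta,\varepsilon)$ has the same iterates as the run on $f$ with parameters $(\eta,\varepsilon/c)$. For small $c>0$, the latter satisfy \eqref{eq:small} and $cL\le1$. Apply Theorem~\ref{thm:fixed}.
\end{proof}

One might hope to recognize the harmless oscillations of the gradient and to filter them out. Our main result shows that this cannot be done from the gradients alone.

\begin{definition}[Gradient-driven rule]\label{def:rule}
A \emph{gradient-driven rule} on $\R^3$ assigns to each finite sequence of vectors a stepsize $\gamma_n=\Gamma_n(g_0,\dots,g_n)>0$. We require that $\gamma_{n+1}\le\gamma_n$ along every sequence, and that $\gamma_0\norm{g_0}\le\bar\eta$ for some constant $\bar\eta\ge1$. The rule may also return a convex combination $\hat x_n$ of $x_0,\dots,x_n$, with weights determined by $g_0,\dots,g_n$. Its error along \eqref{eq:update} is
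\[
\operatorname{err}_n:=\min\{F(x_0),\dots,F(x_n),F(\hat x_n)\}-F_\star.
\]
\end{definition}

\noindent
No regularity is asked of the maps $\Gamma_n$. The definition covers scalar AdaGrad and AdaGrad-Diff, as well as the rules obtained from them by accumulating, after the first step, arbitrary nonnegative functions of the gradient history.

\begin{theorem}[Lower bound for gradient-driven rules]\label{thm:general}
Let $0<\nu\le\mu\le1$ be such that $\tau<1$. Suppose that a gradient-driven rule satisfies
\begin{equation}\label{eq:hyp}
(\forall\,n\ge1)\qquad\operatorname{err}_n\le Cn^{-(1+\tau)/2}
\end{equation}
with the same $C$ on all three-dimensional problems in $\Pb_{\tau,\tau}$. Then there is $\kappa>0$ such that, for each $n\ge1$, some problem in $\Pb_{\nu,\mu}$ with $\varphi=\iota_{[0,1]^2\times\{0\}}$ on $\R^3$ gives
\[
(\forall\,x\in\conv\{x_0,\dots,x_n\})\qquad F(x)-F_\star\ge\kappa n^{-(1+\tau)/2}.
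\]
If $\tau=5\nu$, the restriction of $f$ to $\dom\varphi$ can be taken quadratic.
\end{theorem}

\noindent
Some assumption like \eqref{eq:hyp} is needed, because the constant stepsize $1$ has error $\mathcal O(1/n)$ on $\Pb_{\nu,1}$. The proof is a resisting-oracle argument \citep{nemirovski1983}. We present the rule with an alternating gradient component. It could come from a real oscillation inside a cube, so the rule must shorten its steps. It could equally be normal to a face of the cube, and then the short steps are harmful.

\begin{proof}
For a compact interval $J$ of length $|J|>0$ and $b>0$, let $H_{J,b}$ be the Huber function that vanishes at the midpoint of $J$ and whose continuous derivative equals $-b$ to the left of $J$, equals $b$ to the right of $J$, and is affine on $J$. For every $\sigma\in\left]0,1\right]$,
\begin{equation}\label{eq:huber}
H'_{J,b}\text{ is $\sigma$-H\"older with constant }2b|J|^{-\sigma},\qquad
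H_{J,b}\ge b|J|/4\ \text{ outside }\operatorname{int}J.
\end{equation}
We also set $H_{J,0}:=0$ for any $J$. Fix $n\ge1$, put $A:=1+16C\bar\eta/(1-\tau)$, and let $\delta\in\left]0,1/2\right]$ be a small constant, to be chosen independently of $n$. Define
\[
\gamma_*:=n^{-\frac{1-\tau}2},\qquad b:=\delta n^{-\frac\tau2}=\delta\gamma_*^{\frac{\tau}{1-\tau}},\qquad
a:=\frac{\delta^2}{2A}\,n^{-\frac{1+\tau}2},\qquad
h:=\begin{cases}0,&\tau=\tau_1,\\ \delta\gamma_*^{\frac{\mu}{1-\mu}},&\tau<\tau_1.\end{cases}
\]
In the second case $\tau_2=\tau<1$, so $\mu<1$. Since $\tau\le\mu$, we have $a,h\le b\le\delta$. Let $\phi:=H_{[0,2],a}$, so that $\phi(s)=\frac a2(1-s)^2$ on $[0,1]$. Finally, let $Q:=[0,1]^3$ and $Q_0:=[0,1]^2\times\{0\}$.

\smallskip\noindent
\textbf{Step 1: a reference sequence.} Starting from $z_0=0$, define $z_k=(s_k,t_k,y_k)$ by
\[
g_k:=-\big(a(1-s_k),\,(-1)^kh,\,(-1)^kb\big),\qquad \gamma_k:=\Gamma_k(g_0,\dots,g_k),\qquad z_{k+1}:=P_Q(z_k-\gamma_kg_k),
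\]
where $P_Q$ is the projection onto $Q$. As long as $\gamma_kb\ge1$, the last coordinate jumps between $0$ and $1$. Afterwards each move reverses the previous one, if any, and is no longer than it, so the projection is inactive in this coordinate. Thus
\[
y_{k+1}=y_k+(-1)^k\min\{1,\gamma_kb\},
\]
and the intervals $J_k$ with endpoints $y_k,y_{k+1}$ are nested. For $j\le k+1$, we have $y_j\le\min J_k$ if $j$ is even, and $y_j\ge\max J_k$ if $j$ is odd. The same holds for the intervals $I_k$ with endpoints $t_k,t_{k+1}$, whose lengths are $\min\{1,\gamma_kh\}$. Consequently, for every nondegenerate compact interval $J\subset J_k$,
\begin{equation}\label{eq:consistent}
(\forall\,j\le k+1)\qquad g_j=\big(\phi'(s_j),\,H'_{I_k,h}(t_j),\,H'_{J,b}(y_j)\big).
\end{equation}

\smallskip\noindent
\textbf{Step 2: the stepsizes must be small.} Let $k$ satisfy $\gamma_k\ge\gamma_*$. Let $\hat z$ be the convex combination of $z_0,\dots,z_{k+1}$ that the rule forms from $g_0,\dots,g_{k+1}$. Choose a half $J$ of $J_k$ whose interior does not contain the last coordinate of $\hat z$, and set
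\[
u(s,t,y):=\phi(s)+H_{I_k,h}(t)+H_{J,b}(y).
\]
We have $|I_k|\ge\gamma_*h$, $|J|\ge\gamma_*b/2$ and $b^{1-\tau}\gamma_*^{-\tau}=\delta^{1-\tau}$. By \eqref{eq:huber}, the $\tau$-H\"older constant of $\nabla u$ is at most
\[
2a+2h^{1-\tau}\gamma_*^{-\tau}+4b^{1-\tau}\gamma_*^{-\tau}\le8\delta^{1-\tau}.
\]
Also $\norm{\nabla u}\le\sqrt3\,\delta\le1$. So $(u,\iota_Q,0)\in\Pb_{\tau,\tau}$ for small $\delta$, and $\min_Qu=0$.

By \eqref{eq:consistent}, the rule applied to this problem produces exactly $z_0,\dots,z_{k+1}$ and $\hat z$. None of these points has its last coordinate in $\operatorname{int}J$. Hence \eqref{eq:huber} and \eqref{eq:hyp} give
\[
\frac b8\min\{1,\gamma_kb\}\le C(k+1)^{-(1+\tau)/2}.
\]
Moreover $\gamma_kb\le\gamma_0\norm{g_0}\le\bar\eta$, so $\gamma_kb\le\bar\eta\min\{1,\gamma_kb\}$. Including the indices with $\gamma_k<\gamma_*$, we conclude that
\[
(\forall\,k\in\N)\qquad\gamma_k\le\bar\gamma_k:=\gamma_*+8C\bar\eta\,b^{-2}(k+1)^{-(1+\tau)/2}.
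\]
These bounds satisfy
\begin{equation}\label{eq:budget}
\sum_{k<n}\bar\gamma_k\le n^{\frac{1+\tau}2}+\frac{16C\bar\eta}{(1-\tau)\delta^2}\,n^{\frac{1+\tau}2}\le\frac1{2a}.
\end{equation}
In particular, $s_k\le1/2$ for $k\le n$.

\smallskip\noindent
\textbf{Step 3: the same gradients on a face.} Let $K$ be the first index below $n$ with $\gamma_K<\gamma_*$, or $K=n$ if there is none. Put $I:=I_{K-1}$, with $I_{-1}:=[0,1]$, so that $|I|\ge\gamma_*h$. Define
\[
\tilde f(s,t,y):=\phi(s)+H_{I,h}(t).
\]
By \eqref{eq:huber}, the $\mu$-H\"older constant of $\nabla\tilde f$ is at most $2a$ if $h=0$, and at most $2a+2\delta^{1-\mu}$ otherwise. Thus $\tilde f\in\Hol^{1,\mu}_1$ for small $\delta$. We now construct $f\in\Hol^{1,\nu}_1$ such that
\begin{equation}\label{eq:goal}
f=\tilde f\ \text{ and }\ \norm{\nabla f}\le1\ \text{ on }Q_0,\qquad\quad \nabla f(s_k,t_k,0)=g_k\ \text{ for }k\le K.
\end{equation}

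\emph{Case $\tau=\tau_2<\tau_1$.} Take
\[
f(s,t,y):=\phi(s)+H_{I,h}\Big(t+\frac bh\,y\Big).
\]
This function is convex and satisfies \eqref{eq:goal} by Step 1. The vector $(0,1,b/h)$ has norm at most $\sqrt2\,b/h$. By \eqref{eq:huber}, the $\nu$-H\"older constant of $\nabla f$ is therefore at most
\[
2a+4b^{1+\nu}(\gamma_*h^2)^{-\nu}=2a+4\delta^{1-\nu}.
\]
The equality uses $\gamma_*h^2=\delta^2\gamma_*^m$ and $b^{1+\nu}=\delta^{1+\nu}\gamma_*^{\nu m}$, the latter by \eqref{eq:identities}. Since $\nu\le\mu<1$, the constant is at most $1$ for small $\delta$.

\emph{Case $\tau=\tau_1=5\nu$.} Here $h=0$, so $\tilde f$ is quadratic on $Q_0$. For $k<K$,
\[
s_{k+1}-s_k=\gamma_ka(1-s_k)\ge\gamma_*a/2.
\]
Let $\beta\colon[0,1]\to[-b,b]$ be the piecewise affine interpolant of the values $\beta(s_k)=-(-1)^kb$, $k\le K$, extended as a constant beyond $s_K$. Its Lipschitz constant is at most $4b/(\gamma_*a)$. On $Q_0$, define $G(s,t,0):=(\phi'(s),0,\beta(s))$. For $x,x'\in Q_0$ with first coordinates $s,s'$, we have
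\[
\norm{G(x)-G(x')}\le\min\Big\{3b,\ \frac{5b|s-s'|}{\gamma_*a}\Big\},\qquad
\tilde f(x)-\tilde f(x')-\ip{G(x')}{x-x'}=\frac a2(s-s')^2.
\]
The hypothesis of Fact~\ref{fact:extension} thus holds with
\[
M=(3b)^{q-2}\Big(\frac{5b}{\gamma_*a}\Big)^2\frac2a
=50\cdot3^{q-2}\,\frac{b^q}{\gamma_*^2a^3}=50\cdot3^{q-2}(2A)^3\,\delta^{q-6}.
\]
The powers of $n$ cancel because $\tau q=\tau+5$. Since $5\nu<1$, we have $q>6$. For small $\delta$, Fact~\ref{fact:extension} therefore gives $f\in\Hol^{1,\nu}_1$ satisfying \eqref{eq:goal}.

\smallskip\noindent
\textbf{Step 4: conclusion.} Run the rule on $(f,\iota_{Q_0},0)\in\Pb_{\nu,\mu}$. By \eqref{eq:goal} and induction, for $k\le K$ its iterates are $x_k=(s_k,t_k,0)$ and its stepsizes are the reference stepsizes $\gamma_k$. If $K<n$, all later stepsizes are below $\gamma_*$ by monotonicity. So its $k$th stepsize is at most $\bar\gamma_k$ for every $k<n$.

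On $Q_0$ we have $\partial_sf=\phi'\in[-a,0]$. By \eqref{eq:budget}, the first coordinates of $x_0,\dots,x_n$ are all at most $1/2$. Since $F_\star=0$, every convex combination $x$ of these points satisfies
\[
F(x)-F_\star\ge\frac a8=\frac{\delta^2}{16A}\,n^{-(1+\tau)/2}.
\]
None of the smallness conditions on $\delta$ involves $n$, so the proof is complete.
\end{proof}

\section{Analysis of the matching upper bound}

We now show that no other mechanism can slow AdaGrad-Diff down further. For a problem in $\Pb_{\nu,\mu}(L,D)$ with minimizer $x_\star$, put $\tilde g_k:=\nabla\tilde f(x_k)$, $d_k:=x_{k+1}-x_k$, and
\[
R_k:=\norm{x_k-x_\star},\qquad \Delta_k:=F(x_k)-F_\star,\qquad E_k:=\frac{\norm{d_k}^2}{\gamma_k},\qquad B_k:=\ip{g_{k+1}-g_k}{d_k}.
\]
By Lemma~\ref{lem:invariance}, we also have $B_k=\ip{\tilde g_{k+1}-\tilde g_k}{d_k}$. Hence $B_k$ dominates the Bregman divergences of both $f$ and $\tilde f$ between $x_k$ and $x_{k+1}$. Applying \eqref{eq:coco} with exponents $\nu$ and $\mu$, we obtain
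\begin{equation}\label{eq:B}
\norm{g_{k+1}-g_k}^2\lesssim B_k^\theta,\qquad
\norm{\tilde g_{k+1}-\tilde g_k}^{1+1/\mu}\le(1+1/\mu)L^{1/\mu}B_k.
\end{equation}
We also use the standard three-point inequality for the proximal step: for every $x\in\dom\varphi$,
\begin{equation}\label{eq:three}
F(x_{k+1})-F(x)\le\frac{\norm{x_k-x}^2-\norm{x_{k+1}-x}^2}{2\gamma_k}-\frac{E_k}2+B_k.
\end{equation}
In this section, hidden constants depend only on $\nu,\mu,L,D,\eta,\varepsilon$.

The next lemma bounds each of $\Delta,E,B$ by the decrease of the preceding quantity in the list $R,\Delta,E,B$. Chaining the first two bounds is the classical way to obtain small gradients \citep{nesterov2012}. The third is a quantitative form of the monotonicity of the gradient-mapping norm \citep[Chapter~10]{beck2017}.

\begin{lemma}[Three descent inequalities]\label{lem:descent}
Let $W\ge2\eta L$. There is $e\ge0$, with $e\lesssim W^{-m}$ if $\mu<1$ and $e=0$ if $\mu=1$, such that, whenever $w_k\ge W$,
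\begin{equation}\label{eq:chain}
\Delta_{k+1}\le\frac{R_k^2-R_{k+1}^2}{2\gamma_k}+e,\qquad
\frac{E_k}2\le\Delta_k-\Delta_{k+1}+e,\qquad
B_k\le E_k-E_{k+1}+e.
\end{equation}
\end{lemma}

\begin{proof}
Write $v_k:=\tilde g_{k+1}-\tilde g_k$. We claim that, for a suitable $e$,
\begin{equation}\label{eq:young}
B_k\le E_k/2+e,\qquad \gamma_k\norm{v_k}^2\le B_k+e.
\end{equation}
We have $B_k\le L\norm{d_k}^{1+\mu}$. For $\mu=1$, the claim follows from this, \eqref{eq:B} and $\gamma_k\le1/(2L)$. Let $\mu<1$. If $B_k>E_k/2$, then $\norm{d_k}^{1-\mu}\le2L\gamma_k$, and so $B_k\lesssim\gamma_k^m$. If $\gamma_k\norm{v_k}^2>B_k$, then \eqref{eq:B} gives $\norm{v_k}^{(1-\mu)/\mu}\lesssim\gamma_k$, and so $\gamma_k\norm{v_k}^2\lesssim\gamma_k^m$. Since $\gamma_k\le\eta/W$, this proves \eqref{eq:young}.

The first two inequalities in \eqref{eq:chain} now follow from \eqref{eq:three} with $x=x_\star$ and $x=x_k$. For the third, Lemma~\ref{lem:invariance} shows that $-d_k/\gamma_k-\tilde g_k\in\partial\varphi(x_{k+1})$. Monotonicity of $\partial\varphi$ between $x_{k+1}$ and $x_{k+2}$, followed by the Cauchy--Schwarz inequality, yields
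\[
\norm{d_{k+1}}/\gamma_{k+1}\le\norm{d_k/\gamma_k-v_k}.
\]
Squaring and using $\gamma_{k+1}\le\gamma_k$, we get $E_{k+1}\le E_k-2B_k+\gamma_k\norm{v_k}^2\le E_k-B_k+e$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eta,\varepsilon>0$, run \eqref{eq:update}--\eqref{eq:diff} on a problem in $\Pb_{\nu,\mu}(L,D)$, and set $\bar x_n:=\frac1n\sum_{k=1}^nx_k$. If $(\nu,\mu)\ne(1/5,1)$, then
\[
(\forall\,n\ge2)\qquad w_n\lesssim n^{(1-\tau)/2}\qquad\text{and}\qquad F(\bar x_n)-F_\star\lesssim n^{-(1+\tau)/2}.
\]
If $(\nu,\mu)=(1/5,1)$, both bounds hold with an additional factor $(\log n)^{3/5}$.
\end{theorem}

\begin{proof}
The reduction of the second bound to the first is standard \citep[cf.][]{rodomanov2024b,bojovic2026b}. By \eqref{eq:diff}, $\norm{g_{k+1}-g_k}^2\le2w_{k+1}(w_{k+1}-w_k)$. Young's inequality then gives
\[
B_k-\frac{E_k}2\le\frac{\eta\norm{g_{k+1}-g_k}^2}{2w_{k+1}}+\frac{w_{k+1}-w_k}{2\eta}\norm{d_k}^2\le\Big(\eta+\frac{D^2}{2\eta}\Big)(w_{k+1}-w_k).
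\]
Summation by parts shows that the sum of $(R_k^2-R_{k+1}^2)/(2\gamma_k)$ over any interval of indices in $[0,n]$ is at most $D^2w_n/(2\eta)$. Therefore \eqref{eq:three} and convexity imply
\[
F(\bar x_n)-F_\star\le\frac1n\sum_{k=1}^n\Delta_k\le\Big(\eta+\frac{D^2}\eta\Big)\frac{w_n}n.
\]

It remains to bound $w_n$. Fix $n$ and let $W:=2\eta L\,n^{(1-\tau_2)/2}$. We may assume that $w_n\ge W$. Let $k_0\le n$ be the first index with $w_{k_0}\ge W$. Then \eqref{eq:chain} holds for every $k\ge k_0$. Since $w_0\le\varepsilon+L$ and $w_{k+1}-w_k\le2L$, we also have $w_{k_0+2}\lesssim W$.

Let $\ell\ge1$ be an integer with $k_0+2\ell\le n$. Summing the first inequality of \eqref{eq:chain} over $k_0\le k<k_0+\ell$, we find $j$ with $k_0<j\le k_0+\ell$ and
\[
\Delta_j\lesssim w_n/\ell+e.
\]
Summing the second over $j\le k<j+\ell$, we find $i$ with $k_0<i<k_0+2\ell$ and
\[
E_i\lesssim w_n/\ell^2+e.
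\]
Summing the third over $i\le k<k_0+4\ell$ and using $B_k\ge0$, we obtain
\[
\sum_{k=k_0+2\ell}^{k_0+4\ell-1}B_k\le E_i+4\ell e\lesssim\frac{w_n}{\ell^2}+\ell e.
\]
By \eqref{eq:B} and concavity of $r\mapsto r^\theta$, it follows that
\[
\sum_{k=k_0+2\ell}^{k_0+4\ell-1}\norm{g_{k+1}-g_k}^2\lesssim\ell\Big(\frac{w_n}{\ell^3}+e\Big)^\theta\le w_n^\theta\ell^{1-3\theta}+\ell e^\theta.
\]
As $\ell$ runs through the powers of two with $k_0+2\ell\le n$, these blocks cover all indices $k_0+2\le k<n$. Hence
\[
w_n^2\lesssim W^2+w_n^\theta\Sigma_n+ne^\theta,\qquad\text{where}\quad\Sigma_n:=\sum_{0\le j\le\log_2n}2^{j(1-3\theta)}.
\]
We have $ne^\theta\lesssim W^2$, by \eqref{eq:identities} if $\mu<1$ and trivially if $\mu=1$. Thus $w_n\lesssim W+\Sigma_n^{1/(2-\theta)}$. Using \eqref{eq:identities} once more,
\[
\Sigma_n^{1/(2-\theta)}\lesssim
\begin{cases}
n^{(1-\tau_1)/2},&\nu<1/5,\\
(\log n)^{3/5},&\nu=1/5,\\
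1,&\nu>1/5.
\end{cases}
\]
When $\mu<1$, we have $\tau_2<1$, so $W$ absorbs the logarithm. This proves the theorem.
\end{proof}

\begin{corollary}[Exact rate]\label{cor:exact}
Let $\tau<1$ and $\eta,\varepsilon>0$. Then AdaGrad-Diff satisfies
\[
\sup_{\Pb_{\nu,\mu}}\big(F(\bar x_n)-F_\star\big)=\Theta\big(n^{-(1+\tau)/2}\big),
\]
and no gradient-driven rule satisfying \eqref{eq:hyp} has a worst-case error of smaller order.
\end{corollary}

\begin{proof}
AdaGrad-Diff with output $\bar x_n$ is gradient-driven, with $\bar\eta=\max\{1,\eta\}$. Formula \eqref{eq:tau} applied to the pair $(\tau,\tau)$ returns $\tau$, so Theorem~\ref{thm:upper} gives \eqref{eq:hyp} for $n\ge2$. The case $n=1$ follows from \eqref{eq:three}. Now apply Theorems~\ref{thm:general} and~\ref{thm:upper} to the pair $(\nu,\mu)$.
\end{proof}

\section{Discussion: what must the accumulator see?}

The loss disappears once the stepsize is allowed to use the displacements $d_k$. By Lemma~\ref{lem:invariance} and induction, a rule that depends only on the iterates and on the numbers $B_k$ has the same run on $f$ as on $\tilde f$. It therefore inherits on $\Pb_{\nu,\mu}$ its guarantee for the exponent $\mu$.

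For example, Algorithm~4.1 of \citet{rodomanov2024a} computes nonincreasing stepsizes from $B_k$, $\norm{d_k}$ and the diameter bound $D$. Their Theorem~4.2, applied to $\tilde f$ with an exact oracle, gives
\[
F(\bar x_n)-F_\star\le8LD^{1+\mu}\,n^{-(1+\mu)/2}\qquad\text{on }\Pb_{\nu,\mu}(L,D).
\]
Likewise, the gradient-mapping rule
\begin{equation}\label{eq:gm}
\gamma_k=\eta/S_k,\qquad S_0>0,\qquad S_{k+1}^2=S_k^2+\norm{d_k/\gamma_k}^2
\end{equation}
attains the same rate up to logarithmic factors \citep[Appendix~F]{wang2026}. On $\Pb_{1/10,1}$, for instance, these methods have exponent $1$, whereas AdaGrad-Diff has exponent exactly $3/4$.

\begin{remark}[A logarithm is needed for gradient mappings]
Rule \eqref{eq:gm} has a smaller defect of its own when $\mu<1$. For large $n$, define $r>0$ by $r^2=\eta^2(1-\mu)\log n/(32n)$, and take
\[
f(x)=\frac{|x|^{1+\mu}}{2(1+\mu)},\qquad\varphi=\iota_{[-r,3r]},\qquad x_0=-r.
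\]
This problem belongs to $\Pb_{\mu,\mu}$. Since $|d_k|\le4r$, for all $k\le n$ we have
\[
S_k\le S_0\exp(8nr^2/\eta^2)=S_0n^{(1-\mu)/4}\le\eta r^{\mu-1}/8,
\]
provided that $n$ is large enough. Hence $\gamma_kr^\mu/2\ge4r$, and the iterates jump between $-r$ and $3r$. It follows that $\bar x_n\ge r$, so the error at $\bar x_n$ and at each of $x_0,\dots,x_n$ is at least $r^{1+\mu}/4$. This is of order $(\log n/n)^{(1+\mu)/2}$.
\end{remark}

\begin{remark}[Equality constraints and active faces]
If $\dom\varphi$ has nonempty interior, then $\nabla f=\nabla\tilde f$ on it, and AdaGrad-Diff suffers no loss. For known equality constraints, one can avoid the loss by discarding the normal component of the gradients, which uses information about $\varphi$. However, the same slow runs occur when the relevant face is not declared in advance. In \eqref{eq:example}, replace $\varphi$ by
\[
\iota_{[-1,1]^2}(s,t)+\Lambda\norm{y}_1,\qquad\Lambda>L.
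\]
Convexity gives $F(s,t,y)\ge F(s,t,0)$, so the optimal value is unchanged. Starting from $y_0=0$, soft thresholding keeps $y_n=0$ for every choice of stepsizes. Theorem~\ref{thm:fixed} thus holds for this $\ell_1$-regularized problem too, with $\mu$ now describing smoothness along the active face.
\end{remark}

\section{Conclusion}

Gradient differences remove the constant part of what the proximal step cancels, but they remain sensitive to its oscillating part. On bounded domains, the cost of this sensitivity is that the intrinsic exponent $\mu$ is replaced by $\tau$. For $\tau<1$, this cost is shared by all gradient-driven rules of Definition~\ref{def:rule} that adapt in the usual sense, and AdaGrad-Diff is optimal among them. Known rules that use the iterates avoid it. Our results concern deterministic scalar stepsizes. We have not determined whether a logarithmic factor is necessary in Theorem~\ref{thm:upper} at $(\nu,\mu)=(1/5,1)$.

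\end{document}
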